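# Linear Programming at the Rate of the Best Diagonal Preconditioner, without Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order linear programming solvers such as PDLP are sensitive to their preconditioner and primal weight, and recent work bounds the number of training instances needed to learn the parameters that control them. Every fixed choice of the two is a diagonal rescaling of the LP. We show that the convergence guarantee of the best rescaling, chosen in hindsight for each instance, can be matched with no training data. For an LP of size $N$ with unique primal and dual solutions, our algorithm reaches accuracy $\delta$ in $\widetilde O(N\kappa^*\log(1/\delta))$ expected operations. Here $\kappa^*$ is the sharpness condition number of restarted PDHG, computed with the norm of $|A|$ and minimized over all row and column scalings, and $\widetilde O$ hides logarithms of the size and numerical range. In fact $\kappa^*$ can be replaced by an entrywise condition number that may be polynomially smaller. For degenerate LPs with bounded optimal sets, we compute a dual solution with a similar dependence on the best rescaling. The main tool is a linearly convergent, accelerated coordinate method for a slightly curved version of the LP.

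## 1 Introduction

Linear programs (LPs) that are too large to factorize are increasingly solved by first-order methods. The leading example is PDLP [1, 13], a restarted version of the primal-dual hybrid gradient method (PDHG). Restarted PDHG converges linearly [2], but its rate depends on the units in which the variables and constraints are written. PDLP therefore rescales its input with a diagonal preconditioner and a primal weight.

Prasad and Sharma [15] study how to learn two parameters that control this rescaling: the Pock–Chambolle exponent $\alpha$ and the primal-weight smoothing parameter $\theta$. They prove that polynomially many training instances suffice, and their experiments show that a poor choice can cost an order of magnitude. A learned setting competes with the best member of a two-parameter family, on average over a distribution. The ideal tuner would do much more. It would choose every row and column scale, separately for each instance, with knowledge of the solution.

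In this paper we match the complexity guarantee of that ideal tuner, up to logarithmic factors, given only the instance.

**Our contributions.** In Section 2 we define the benchmark $\kappa^*$, the least condition number of restarted PDHG over all diagonal rescalings. For LPs with unique solutions we also define a scale-invariant entrywise condition number $\chi$ and prove $\chi\le2\kappa^*$. With $m$ constraints, $\kappa^*$ is always at least $\sqrt m$, while $\chi$ can be constant.

In Section 3 we introduce *curved programs*, which are convex programs obtained by changing the exponents of an LP by a small amount $\gamma$. We solve them to high precision in $\widetilde O(N/\gamma)$ operations (Theorem 1). The magnitudes of the coefficients and variables enter only through logarithms.

In Section 4 we return to LPs and prove three results.

- For every feasible LP with bounded variables, $\widetilde O(N/\varepsilon)$ operations suffice to satisfy each optimality condition, including each complementarity condition, to relative error $\varepsilon$ (Theorem 2).
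- **For LPs with unique solutions, accuracy $\delta$ is reached in $O\big(N\chi\log N\,(\log^3(NR)+\log(1/\delta))\big)$ expected operations, where $R$ bounds the numerical range (Theorem 3).** This is our main result.
- For LPs with bounded optimal sets, a dual solution can be found with work nearly linear in the condition number of an unknown rescaling and polylogarithmic in $1/\delta$ (Theorem 4).

The comparison is with the proved guarantee for restarted PDHG, rather than its observed iteration count, and it concerns total work. Our coordinate method is sequential.

**Related work.** The closest LP bounds are those of Applegate, Hinder, Lu and Lubin [2] and Xiong [21], both of which depend on the scaling supplied to the solver. Jambulapati et al. [9] compete with the best one-sided scaling of a linear system, with a polynomial loss in the condition number. Our method combines accelerated coordinate descent [6, 12] with the lazy updates used in packing and covering solvers [23]. Appendix A discusses these and other sources.

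## 2 Problem Formulation and Background

We consider the primal-dual pair
$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y\le c\},$$
with $A\in\mathbb R^{m\times n}$, size $N=\operatorname{nnz}(A)+m+n$, optimal value $\mathrm{OPT}$ and reduced costs $s(y)=c-A^\top y$. In this section the optimal set $Z^*=X^*\times Y^*$ is nonempty, bounded and different from $\{0\}$.

Absolute values, inequalities and the parts $A^\pm=\max(\pm A,0)$ are entrywise. A scalar added to a vector is added to every entry. Unmarked norms are Euclidean or spectral. We count real arithmetic operations, including $\exp$, $\log$ and uniform random draws.

**Rescalings.** Positive diagonal matrices $D_1,D_2$ turn the data into $(D_1AD_2,D_1b,D_2c)$ and a point into $(D_2^{-1}x,D_1^{-1}y)$. Ruiz and Pock–Chambolle preconditioning have this form for every $\alpha$. So does a fixed primal weight $\omega$, with $D_1=\sqrt\omega I$ and $D_2=I/\sqrt\omega$.

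**The tuned benchmark.** Let $\mathcal L(x,y)=c^\top x+y^\top(b-Ax)$. The normalized duality gap [2] of $z=(x,y)$ is
$$\operatorname{gap}_t(z)=\tfrac1t\max\{\mathcal L(x,\hat y)-\mathcal L(\hat x,y):\ \hat x\ge0,\ \|\hat z-z\|\le t\}.$$
Put $r=\max_{z\in Z^*}\|z\|$. The *sharpness* $\mu$ is the largest number such that $\mu\operatorname{dist}(z,Z^*)\le\operatorname{gap}_t(z)$ whenever $x\ge0$, $\|z\|\le2r$ and $0<t\le r$. Define
$$\lambda=\big\|\,|A|\,\big\|,\qquad \kappa=\lambda/\mu,\qquad \kappa^*=\inf_{D_1,D_2}\kappa(D_1AD_2,D_1b,D_2c).$$

The guarantee in [2] for restarted PDHG from the origin is $O((\|A\|/\mu')\log(1/\delta))$ iterations, each of cost $O(N)$, where $\mu'$ is the sharpness on a ball containing the iterates. When the solution is unique, that ball contains ours, so $\mu'\le\mu$.

The norms $\|A\|$ and $\lambda$ agree when $A$ is nonnegative up to sign changes of rows and columns. In general, Cauchy–Schwarz gives $\lambda\le\sqrt d\,\|A\|$ if every row, or every column, has at most $d$ nonzeros.

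**Lemma 1.** For all $x\ge0$ and all $y$,
$$\mu\operatorname{dist}(x,X^*)\le2\|Ax-b\|+\frac{c^\top x-\mathrm{OPT}}r,\qquad \mu\operatorname{dist}(y,Y^*)\le2\|s(y)^-\|+\frac{\mathrm{OPT}-b^\top y}r .$$

*Proof.* Near the optimal sets, apply sharpness with $t=r$ at $(x,y^*)$ and at $(x^*,y)$, where $(x^*,y^*)\in Z^*$. In the first case, $\|\hat y\|\le2r$ and $\mathcal L(\hat x,y^*)\ge\mathrm{OPT}$. In the second, $\|\hat x\|\le2r$ and $\mathcal L(x^*,\hat y)=\mathrm{OPT}$. This gives both bounds locally. Their right sides are convex and vanish on the optimal sets, so they extend along the segment joining any point to its projection. ∎

**An entrywise condition number.** Suppose $Z^*=\{(x^*,y^*)\}$, and put $s^*=s(y^*)$. By strict complementarity and uniqueness, the support $\mathcal B$ of $x^*$ indexes an invertible matrix $B=A_{\mathcal B}$, and $s_j^*>0$ for $j\notin\mathcal B$. For such $j$, the edge direction $d^j$ has $d^j_j=1$, $d^j_{\mathcal B}=-B^{-1}A_j$ and zeros elsewhere. Thus $Ad^j=0$ and $c^\top d^j=s_j^*$. Let $\Gamma=|B^{-\top}||B|^\top$.

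**Definition 1.** The number $\chi$ is the infimum of the numbers $\hat\chi$ for which some $v\ge|y^*|$ satisfies
$$|B^{-1}||B|x^*_{\mathcal B}\le\hat\chi x^*_{\mathcal B},\qquad \Gamma v\le\hat\chi v,\qquad |d^j|^\top|A|^\top v\le\hat\chi s_j^*\quad(j\notin\mathcal B).\tag{1}$$

These conditions bound the response of each basic variable and each reduced cost to relative changes in the data. We have $\chi\ge1$ because $|B^{-1}||B|\ge I$.

**Lemma 2.** If the solution is unique, then $\chi\le2\kappa^*$. Moreover, every rescaling has $\kappa\ge\|A\|/\mu\ge\|B\|\|B^{-1}\|_F\ge\sqrt m$.

*Proof.* Conditions (1) are preserved by rescaling, with $v$ replaced by $D_1^{-1}v$. It therefore suffices to prove $\chi\le2\kappa$ in the given coordinates.

For small $t>0$, the points $y^*-tB^{-\top}e_j$ (for $j\in\mathcal B$) and $x^*+td^j$ (for $j\notin\mathcal B$) are feasible. Their objective gaps are $tx_j^*$ and $ts_j^*$. Lemma 1 gives
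$$\|B^{-\top}e_j\|\le\frac{x_j^*}{\mu r},\qquad \|d^j\|\le\frac{s_j^*}{\mu r}.$$
Since $\||B|x^*_{\mathcal B}\|\le\lambda r$, the first condition in (1) holds with $\kappa$. Summing squares gives $\|B^{-1}\|_F\le1/\mu$. This proves the last assertion and shows $\|\Gamma\|\le\kappa$.

Take $v=\sum_{t\ge0}(\Gamma/2\kappa)^t|y^*|$. Then $\Gamma v\le2\kappa v$ and $\|v\|\le2r$, so $|d^j|^\top|A|^\top v\le2\lambda r\|d^j\|\le2\kappa s_j^*$. ∎

**Example.** Let $A$ be square, with $1$ on the diagonal and $-2$ on the subdiagonal. Take $c=0$ and $b=Ax^*$, where $x_i^*=4^i$. Since $(A^{-1})_{ij}=2^{i-j}$ for $i\ge j$, we have $\chi\le3$.

PDLP's eleven scaling passes give a common factor to all but $O(1)$ rows at each end, and likewise for columns. Lemma 2 therefore gives $\|A\|/\mu\ge2^{m-O(1)}$ after preconditioning, for every $\alpha$ and every primal weight. The bound of Theorem 3 on this instance is polynomial in $m$.

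## 3 Solving Curved Programs

**Definition 2.** Let $0<\gamma\le1/10$, $k=1/\gamma$, $\sigma>0$ and $0<\ell<R$. Put
$$\varphi(\xi)=\frac{\xi\,(\xi/R)^\gamma}{1+\gamma}.$$
A *curved program* minimizes, over $x\in[\ell,R]^n$,
$$F(x)=\gamma\sigma\sum_i\frac{U_i^{k+1}}{V_i^k}+g^\top\varphi(x)-g'^\top x,\qquad U=P\varphi(x)+p,\quad V=P'x+p',$$
where $P,P'\ge0$ and $p,p',g,g'\ge\sigma$.

In this section, $N$ counts the rows, columns and nonzeros of $P$ and $P'$. Let $K\ge2$ be an upper bound on $N$, $R$, $1/\ell$, $1/\sigma$, $k$, all coefficients, and $\min F$.

The function $U^{k+1}/V^k$ is jointly convex and increasing in $U$. Hence $F$ is strictly convex, and we denote its minimizer by $x^\circ$. We will use the tangent inequality
$$\gamma U^{k+1}/V^k\ge(1+\gamma)\rho^kU-\rho^{k+1}V\qquad(\rho>0),\tag{2}$$
which holds with equality at $\rho=U/V$.

### 3.1 The algorithm

The algorithm accumulates points $(\varphi(\xi),\xi,1)$ in a sum $Z=(W,X,T)$ and outputs $X/T$. Each $\xi_j$ is a best response to the prices that column $j$ has seen so far. A column is sampled at a rate proportional to the relative growth of its sums. A sum can grow by a factor $1+\gamma$ only $O(\gamma^{-1}\log K)$ times, which is why the running time is insensitive to scaling.

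Extend the objective to sums by
$$f(Z)=\gamma\sigma\sum_i\frac{U_i^{k+1}}{V_i^k}+g^\top W-g'^\top X,\qquad U=PW+Tp,\quad V=P'X+Tp'+o.$$
The fixed offset $o$ is the initial value of $U$, so all ratios $\rho_i=U_i/V_i$ start below $1$. The two *prices* of column $j$ are
$$a_j=\frac{\partial f}{\partial W_j}=g_j+(1+\gamma)\sigma\sum_iP_{ij}\rho_i^k,\qquad a_j'=-\frac{\partial f}{\partial X_j}=g_j'+\sigma\sum_iP'_{ij}\rho_i^{k+1}.$$
The algorithm keeps accumulated prices $S_j,S_j'$. The response $\xi_j$ minimizes $\Psi_j(\xi)=S_j\varphi(\xi)-S_j'\xi$ on $[\ell,R]$, so it equals $R(S_j'/S_j)^k$ clipped to that interval. Set $\nu=\gamma/200$.

**Algorithm 1.** Initialize $S_j=S_j'=q_j=1$, $\xi_j=R$ and $Z=(\varphi(\xi),\xi,1)$. While $T<T_{\rm end}$, do the following.

1. For each $j$, choose a period $\tau_j\in[\frac14,1]\cdot\min\{q_j,\beta_j\}$, where
$$\beta_j=\nu\min\Big\{T,\ \frac{W_j}{\varphi(\xi_j)},\ \frac{X_j}{\xi_j},\ \frac{S_j}{a_j(Z)},\ \frac{S_j'}{a_j'(Z)}\Big\}.$$
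Put $h=1/\sum_j\tau_j^{-1}$.
2. *Drift.* Set $Y=Z+h(\varphi(\xi),\xi,1)$ and add $h$ to every $q_j$.
3. *Sample.* Draw $j$ with probability $h/\tau_j$. Add $\tau_ja_j(Y)$ to $S_j$ and $\tau_ja_j'(Y)$ to $S_j'$. Compute the new response $\xi_j^+$.
4. *Jump.* Let $t=\min\{q_j,8\tau_j\}$. Obtain $Z^+$ from $Y$ by adding $t\big(\varphi(\xi_j^+)-\varphi(\xi_j),\ \xi_j^+-\xi_j\big)$ to $(W_j,X_j)$. Set $Z\leftarrow Z^+$, $q_j\leftarrow t$ and $\xi_j\leftarrow\xi_j^+$.

Return $X/T$.

The jump transfers weight $t\in[\tau_j,8\tau_j]$ from the old response to the new one. By induction, $(W_j,X_j,T)$ is a nonnegative combination of points $(\varphi(\xi),\xi,1)$ with $\xi\in[\ell,R]$, and the current response has weight at least $q_j$. Consequently,
$$X/T\in[\ell,R]^n,\qquad \varphi(X/T)\le W/T\le R,\qquad q_j\le T.\tag{3}$$

Since $h\le\beta_j$ for every $j$, a drift multiplies each of $T,W_j,X_j,U_i,V_i$ by a factor in $[1,1+\nu]$. The prices at $Y$ are therefore within a factor $2$ of those at $Z$.

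### 3.2 Convergence

Write $\psi_j(\xi)=a_j(Y)\varphi(\xi)-a_j'(Y)\xi$. The first lemma shows that the curvature of $\varphi$ pays for the second-order cost of a jump.

**Lemma 3.** Suppose $j$ is sampled, and let $D=\Psi_j(\xi_j^+)-\Psi_j(\xi_j)$, with $\Psi_j$ taken before the update. Then
$$f(Z^+)\le f(Y)+\tau_j\big(\psi_j(\xi_j^+)-\psi_j(\xi_j)\big)+D.$$

*Proof.* Drop the index $j$ and put $\Delta=|\log(\xi^+/\xi)|$. Each of $S,S'$ grows by a factor of at most $1+2\nu$. The logarithm of the unclipped response thus changes by at most $2\nu k=1/100$, so $\Delta\le1/100$. There is nothing to prove if $\Delta=0$.

If $\Delta>0$, the old unclipped response is at most $e^{1/100}\xi$. Hence $S'/S\le e^{\gamma/100}(\xi/R)^\gamma$, which gives $S'\xi\le2S\varphi(\xi)$. Optimality of $\xi$ and the identity $\varphi''(\xi)=\gamma(1+\gamma)\varphi(\xi)/\xi^2$ give
$$D\ge\tfrac14\gamma\Delta^2S\varphi(\xi).\tag{4}$$

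The jump $(\delta W,\delta X)$ satisfies $|\delta W|\le2\Delta t\varphi(\xi)\le16\Delta\nu W$ and $|\delta X|\le2\Delta t\xi\le16\Delta\nu X$. The second derivative of $f$ along it is
$$\sigma(k+1)\sum_iU_i\rho_i^k\Big(\frac{P_{ij}\,\delta W}{U_i}-\frac{P'_{ij}\,\delta X}{V_i}\Big)^2\le2(k+1)\Big(a\frac{(\delta W)^2}W+a'\frac{(\delta X)^2}X\Big),$$
where we used $U_i\ge P_{ij}W$ and $V_i\ge P'_{ij}X$. Along the jump, $a/W$ and $a'/X$ stay within a factor $2$ of their values at $Y$. Since $\tau a(Y)\le2\nu S$ and $\tau a'(Y)\le2\nu S'$, the Taylor remainder is at most
$$3k\cdot32\Delta^2\nu t\cdot\frac{2\nu}\tau\big(S\varphi(\xi)+S'\xi\big)\le576\,k\nu^2\Delta^2\frac t\tau S\varphi(\xi)\le\frac t\tau D,$$
by (4). Therefore
$$f(Z^+)-f(Y)\le\frac t\tau\Big[\tau\big(\psi(\xi^+)-\psi(\xi)\big)+D\Big].$$
The bracket is nonpositive because $\xi^+$ minimizes $\Psi+\tau\psi$. Since $t\ge\tau$, the claim follows. ∎

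Let $\rho_i^\circ$ be the ratios $U_i/V_i$ of Definition 2 at $x^\circ$, and put $C=\sigma\sum_i(\rho_i^\circ)^{k+1}o_i$. Our potential is
$$G=f(Z)-TF(x^\circ)+C+\sum_j\big(\Psi_j(x_j^\circ)-\Psi_j(\xi_j)\big).$$

**Lemma 4.** The process $G$ is a supermartingale with initial value $G_0\le K^{O(1)}$, and
$$G\ge\frac{\sigma\gamma T}{2R}\,\|X/T-x^\circ\|^2.$$

*Proof.* Convexity gives $f(Y)\le f(Z)+h\big(\partial_Tf(Y)+\sum_l\psi_l(\xi_l)\big)$. If $j$ is sampled, then $\min\Psi_j$ increases by $D+\tau_j\psi_j(\xi_j^+)$, and $\Psi_j(x_j^\circ)$ increases by $\tau_j\psi_j(x_j^\circ)$. Together with Lemma 3, this yields
$$G^+-G\le h\Big(\partial_Tf(Y)+\sum_l\psi_l(\xi_l)-F(x^\circ)\Big)+\tau_j\big(\psi_j(x_j^\circ)-\psi_j(\xi_j)\big).$$
The conditional expectation of the right side is
$$h\big(\nabla f(Y)^\top(\varphi(x^\circ),x^\circ,1)-F(x^\circ)\big).$$
This is nonpositive by (2), applied with the ratios at $Y$.

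For the lower bound, replace each row term of $F$ by its tangent (2) at $\rho_i^\circ$, and call the resulting function $F^\circ$. It has the same value and gradient as $F$ at $x^\circ$. It is $(\sigma\gamma/R)$-strongly convex, because $g\ge\sigma$ and $\varphi''\ge\gamma/R$. Hence, on the box,
$$F^\circ(x)\ge F(x^\circ)+\frac{\sigma\gamma}{2R}\|x-x^\circ\|^2.\tag{5}$$
By (2) and (3), $f(Z)\ge TF^\circ(X/T)-C$. The final sum in $G$ is nonnegative, so the lower bound follows.

Finally, $F(x^\circ)\le K$ and $U_i\ge\sigma$ imply $(\rho_i^\circ)^k\le K^{O(1)}$. The initial ratios are at most $1$. Thus every term of $G_0$ is at most $K^{O(1)}$. ∎

### 3.3 Running time

Choose $T_{\rm end}=K^{O(1)}$ with $T_{\rm end}\ge20RK^2G_0/(\sigma\gamma)$. For the analysis only, also stop as soon as $G>10G_0$.

**Lemma 5.** Until this stopping time:

(a) for each $H\in\{T,W_j,X_j,U_i,V_i\}$, the expected total variation of $\log H$ is $O(\log K)$;

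(b) each column is sampled $O(\gamma^{-1}\log^2K)$ times in expectation, and the same bound holds for $\mathbb E\sum h/q_j$.

*Proof.* Sums below run over steps. We may first truncate at a fixed number of steps and then pass to the limit.

(a) Let $\dot H$ be the growth of $H$ per unit drift, and let $\dot H_j$ be the contribution of column $j$. The drift raises $\log H$ by between $0.9h\dot H/H$ and $h\dot H/H$. A jump at $j$ changes $H$ by at most $2\Delta t\dot H_j\le0.16\tau_j\dot H_j$, and so changes $\log H$ by at most $0.2\tau_j\dot H_j/H$. The expected absolute effect of the jump is therefore at most $0.2h\dot H/H$.

Each step thus has expected net growth at least $0.7h\dot H/H$ and expected variation at most $1.2h\dot H/H$. By (3), the net growth of $\log H$ over the run is $O(\log K)$. Hence
$$\mathbb E\sum h\dot H/H=O(\log K),\tag{6}$$
which proves (a).

(b) Before stopping, $f(Z)\le10G_0+TK$ and $U_i\ge\sigma T$. It follows that $\rho_i^k$ and all prices are at most $K^{O(1)}$, and that $\beta_j\ge K^{-O(1)}$.

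The expected final value of $S_j$ is $1+\mathbb E\sum ha_j(Y)\le K^{O(1)}$, so Jensen's inequality bounds its expected logarithm by $O(\log K)$. Each step raises $\log S_j$ by at least $ha_j(Z)/(4S_j)$ in expectation. The same holds for $S_j'$. Together with (6), this gives
$$\mathbb E\sum h/\beta_j=O(\gamma^{-1}\log K).\tag{7}$$

A drift raises $\log q_j$ by at least $h/(2q_j)$. If $q_j\le\beta_j$ at the start of a step, then $8\tau_j\ge q_j+h$, so a jump does not lower $q_j$. If $q_j>\beta_j$, then $j$ is sampled with probability at most $4h/\beta_j$, and the jump lowers $\log q_j$ by $O(\log K)$. Since $q_j\le T$, equation (7) yields $\mathbb E\sum h/q_j=O(\gamma^{-1}\log^2K)$.

The expected number of samples of $j$ is $\mathbb E\sum h/\tau_j\le4\,\mathbb E\sum(h/q_j+h/\beta_j)$, which proves (b). ∎

**Theorem 1 (High-precision solution of curved programs).** With probability at least $3/4$, Algorithm 1 returns $x$ with $\|x-x^\circ\|\le1/K$ within $O(N\gamma^{-1}\log^2K\log N)$ operations.

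*Proof.* By the maximal inequality for nonnegative supermartingales, $G$ stays at most $10G_0$ with probability at least $9/10$. On that event, Lemma 4 gives the accuracy.

Appendix B implements the algorithm so that Lemma 5 bounds the expected work up to the stopping time by the stated quantity. Abort after ten times that bound. By Markov's inequality, this adds at most $1/10$ to the failure probability. ∎

## 4 Solving Linear Programs without Tuning

### 4.1 From an LP to a curved program

Let $R\ge2$ bound the absolute values of the entries of $A,b,c$, and suppose some $x^f\in[0,R]^n$ satisfies $Ax^f=b$. Given $\varepsilon,\delta\in(0,1)$, put
$$\Lambda=\log\frac{NR}{\varepsilon\delta},\qquad \gamma=\frac\varepsilon{C_0\Lambda},\qquad \sigma=\frac\delta{100NR^2},\qquad \ell=\frac{\gamma\sigma}{NR},$$
where $C_0$ is a sufficiently large absolute constant.

Take $g=c^++\sigma$ and $g'=c^-+\sigma$. Each equation $i$ contributes two rows, whose ratios $U/V$ are
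$$\rho_i^+=\frac{(A^+\varphi(x))_i+b_i^-/(1+\gamma)+\sigma}{(A^-x)_i+b_i^++\sigma},\qquad \rho_i^-=\frac{(A^-\varphi(x))_i+b_i^+/(1+\gamma)+\sigma}{(A^+x)_i+b_i^-+\sigma}.$$
Define the multipliers $\pi_i^\pm=\sigma(\rho_i^\pm)^k$ and $y(x)=\pi^--\pi^+$. Let $\bar x=\max(x^f,\ell)$.

**Lemma 6.**

(a) We have $F(\bar x)\le c^\top x^f+\delta$. Throughout the box, $F(x)\ge c^\top x-\varepsilon(c^+)^\top x-\delta$.

(b) If $F(x)\le F(\bar x)$ and $y=y(x)$, then $\pi^\pm\le e^{O(\Lambda)}$ and
$$|Ax-b|\le\varepsilon(|A|x+|b|)+\delta,\qquad |\nabla F(x)-s(y)|\le\varepsilon(|c|+|A|^\top|y|)+\delta.$$

(c) The vector $y^\circ=y(x^\circ)$ satisfies $b^\top y^\circ\ge F(x^\circ)-\delta$. If $x^\circ\le R/3$, then also $s(y^\circ)\ge-\delta$.

*Proof.* Put $\varepsilon'=\varepsilon/10$. For large $C_0$, the numbers $\varphi(\xi)/\xi$, $\varphi'(\xi)$ and $1/(1+\gamma)$ all lie in $[e^{-\varepsilon'},1]$. Let $u^\pm=A^\pm x+b^\mp+\sigma$, so that $u^+-u^-=Ax-b$. Then
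$$e^{-\varepsilon'}u_i^\pm/u_i^\mp\le\rho_i^\pm\le u_i^\pm/u_i^\mp.\tag{8}$$

(a) At $\bar x$ we have $|u^+-u^-|\le NR\ell=\gamma\sigma$. Every ratio is thus at most $1+\gamma$, and the row terms total at most $\delta/2$. The remaining terms total at most $c^\top\bar x\le c^\top x^f+\delta/2$. For the lower bound, discard the row terms and use $\varphi(x)\ge(1-\varepsilon)x$.

(b) Each row term is at least $\gamma\sigma^2\rho^k$, so $F(x)\le F(\bar x)$ implies $\rho^k\le(NR/(\gamma\sigma))^{O(1)}$. This bounds the multipliers and, for large $C_0$, gives $\rho\le e^{\varepsilon'}$ in every row. By (8), $|\log(u_i^+/u_i^-)|\le2\varepsilon'$ and $\rho_i^\pm\ge e^{-3\varepsilon'}$. Hence $|u^+-u^-|\le\varepsilon'(u^++u^-)$, which proves the residual bound.

The gradient is
$$\partial_jF=\varphi'(x_j)\Big[c_j^++\sigma+(1+\gamma)\sum_i(A_{ij}^+\pi_i^++A_{ij}^-\pi_i^-)\Big]-\Big[c_j^-+\sigma+\sum_i(A_{ij}^-\pi_i^+\rho_i^++A_{ij}^+\pi_i^-\rho_i^-)\Big].\tag{9}$$
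Replacing $\varphi'$, $1+\gamma$ and the displayed ratios by $1$ gives $s_j(y)$. Each term of (9) differs from its replacement by a relative error of at most $\varepsilon$. Also, (8) gives $\rho_i^+\rho_i^-\le1$, so $\pi_i^++\pi_i^-\le|y_i|+2\sigma$. The gradient bound follows.

(c) By (5), $F(x^\circ)\le F^\circ(\ell\mathbf1)$. Row $(i,\pm)$, with multiplier $\pi$ and ratio $\rho$ at $x^\circ$, contributes at most
$$\pi\big[\mp b_i+(1-\rho)b_i^\pm+\sigma(1+2\gamma-\rho)\big]\le\mp\pi b_i+2\sigma R$$
to $F^\circ(\ell\mathbf1)$. Here we used $\pi\le\sigma$ when $\rho\le1$, and $\pi\le e^2\sigma$ when $\rho\le1+2\gamma$. The remaining terms total at most $2nR\ell$. Summing proves the objective bound.

If $x_j^\circ\le R/3$, then $\partial_jF(x^\circ)\ge0$ and $(1+\gamma)\varphi'(x_j^\circ)\le1$. Every row satisfies $\pi\rho\ge\pi-\sigma$, so (9) gives $0\le s_j(y^\circ)+\delta$. ∎

Moving $x$ by $1/K$ changes each multiplier by a factor $\exp(O(1/(\gamma\ell K)))$. We may therefore apply Theorem 1 with $K=e^{O(\Lambda)}$ to compute both $x^\circ$ and $y^\circ$ to within $e^{-C_1\Lambda}$, for any fixed $C_1$, in
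$$O(N\varepsilon^{-1}\Lambda^3\log N)\tag{10}$$
operations.

**Theorem 2 (Entrywise optimality).** Suppose the LP with the additional bounds $x\le R$ is feasible and its data are at most $R$ in absolute value. In expected time (10), one can find $x\in[0,R]^n$ and $y$ such that, with $E=\varepsilon(|c|+|A|^\top|y|)+\delta$,
$$|Ax-b|\le\varepsilon(|A|x+|b|)+\delta,\qquad s_j(y)\le E_j\ \text{ if }x_j>\delta,\qquad s_j(y)\ge-E_j\ \text{ if }x_j<R-\delta.$$

*Proof.* Use $\delta/2$ in the construction. At $x^\circ$ we have $\partial_jF\le0$ if $x_j^\circ>\ell$, and $\partial_jF\ge0$ if $x_j^\circ<R$. Apply Lemma 6(b). The remaining $\delta/2$ absorbs the error in computing $(x^\circ,y^\circ)$. The conclusion can be checked in linear time, so repeat on failure. ∎

### 4.2 Main result: LPs with unique solutions

Assume now that the primal and dual solutions are unique. Let $R\ge2$ bound the absolute values of the entries of $A,b,c,B^{-1},x^*$, as well as the reciprocals of the positive entries of $x^*$ and $s^*$. A constant vector $v$ in (1) shows that $\chi\le(NR)^{O(1)}$.

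A small total duality gap says little about variables that contribute little to the objective. The exact minimizer of the curved program controls all variables, and it identifies the basis as soon as $\varepsilon$ is of order $1/\chi$.

**Lemma 7 (Basis identification).** Let $\hat\chi>\chi$. Form the curved program with upper bound $2R$, relative tolerance $\varepsilon=1/(8\hat\chi)$ and additive tolerance $\delta_1=(NR)^{-C_2}$, for a sufficiently large constant $C_2$. Then $x_j^\circ=\ell$ for $j\notin\mathcal B$, and $|x_j^\circ-x_j^*|\le x_j^*/3$ for $j\in\mathcal B$.

*Proof.* Write $\mathsf{err}$ for any quantity bounded by $\delta_1(NR)^{O(1)}$, with an exponent independent of $C_2$. Let $x$ minimize $F$ on the face where all nonbasic coordinates equal $\ell$, and put $y=y(x)$. This face contains $\max(x^*,\ell)$, so Lemma 6(b) applies. We show that $x$ minimizes $F$ on the whole box.

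*The basic variables.* Let $\zeta=\max_{j\in\mathcal B}|x_j/x_j^*-1|$. Since $|b|\le|B|x^*_{\mathcal B}$,
$$|B(x_{\mathcal B}-x^*_{\mathcal B})|\le\varepsilon(2+\zeta)|B|x^*_{\mathcal B}+\mathsf{err}.$$
By (1), $\zeta\le(2+\zeta)/8+\mathsf{err}$, so $\zeta\le1/3$. The basic coordinates therefore lie strictly between $\ell$ and $2R$, and $\nabla_{\mathcal B}F(x)=0$.

*The multipliers.* Let $v$ be as in (1). The gradient bound, together with $c_{\mathcal B}=B^\top y^*$, gives $|y-y^*|\le\varepsilon\Gamma(v+|y|)+\mathsf{err}$. Hence
$$(I-\varepsilon\Gamma)|y|\le\tfrac98v+\mathsf{err}.$$
The vector $w=|B|x^*_{\mathcal B}$ satisfies $w^\top\Gamma\le\hat\chi w^\top$. Its entries lie in $[1/(mR^2),mR^2]$, because $BB^{-1}=I$ forces every row of $B$ to contain an entry of magnitude at least $1/(mR)$.

The nonnegative series $\sum_t(\varepsilon\Gamma)^t$ therefore converges and has entries at most $(NR)^{O(1)}$. It maps $v$ to at most $\frac87v$. Thus $|y|\le2v+\mathsf{err}$.

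*The nonbasic variables.* For $j\notin\mathcal B$ we have $\partial_jF(x)=\nabla F(x)^\top d^j$ and $s(y)^\top d^j=s_j^*$. Using $|c|\le|A|^\top v+s^*$ and (1),
$$\partial_jF(x)\ge s_j^*-\varepsilon|d^j|^\top(|c|+|A|^\top|y|)-\mathsf{err}\ge\big(1-\varepsilon(3\hat\chi+1)\big)s_j^*-\mathsf{err}>0.$$
So $x$ satisfies the optimality conditions on the whole box, and $x=x^\circ$. ∎

The basic coordinates of $x^\circ$ also provide a good scaling of $B$. To finish, we use a known solver.

**Fact** (Sherman [18], with the running time of Jambulapati and Tian [11]). Let $M\in\mathbb R^{m\times n}$ have absolute row sums at most $1$. For any vectors $p,q$, the game $\min_{x\in[-1,1]^n}\max_{y\in\Delta_m}y^\top Mx+p^\top x+q^\top y$, where $\Delta_m$ is the probability simplex, can be solved to duality gap $\varepsilon$ in $O((\operatorname{nnz}(M)+m+n)\varepsilon^{-1}\log(2m))$ operations.

**Theorem 3 (Matching the best diagonal rescaling).** Given an LP with unique primal and dual solutions, a bound $R$ as above and $\delta\in(0,1)$, a randomized algorithm returns $x\ge0$ and $y$ with
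$$\|Ax-b\|\le\delta,\qquad\|s(y)^-\|\le\delta,\qquad|c^\top x-b^\top y|\le\delta.$$
Its expected number of operations is
$$O\Big(N\chi\log N\,\big(\log^3(NR)+\log(1/\delta)\big)\Big),\qquad\text{where }\chi\le2\kappa^*.$$
The algorithm is not given $\chi$, $\kappa^*$ or a rescaling.

*Proof.* Suppose first that we know some $\hat\chi>\chi$. Solve the curved program of Lemma 7 to within $1/(6R)$, at cost (10). With probability at least $3/4$, the coordinates that are at least $1/(2R)$ are exactly those in $\mathcal B$. Their values $u$ are then within a factor $2$ of $x^*_{\mathcal B}$.

By (1), the matrix $\hat B=\operatorname{diag}(|B|u)^{-1}B\operatorname{diag}(u)$ satisfies
$$\|\hat B\|_{\infty\to\infty}=1,\qquad\|\hat B^{-1}\|_{\infty\to\infty}\le4\hat\chi.$$
The systems $Bx_{\mathcal B}=b$ and $B^\top y=c_{\mathcal B}$ become systems in $\hat B$ and $\hat B^\top$. We solve them by iterative refinement.

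A residual of $\ell_\infty$ norm $t$ in the first system has an exact correction of $\ell_\infty$ norm at most $4\hat\chi t$. A residual of $\ell_1$ norm $t$ in the second has an exact correction of $\ell_1$ norm at most $4\hat\chi t$. After normalization, minimizing the new residual over the corresponding ball is a game of the form in the Fact, with $M$ obtained by stacking $\hat B$ and $-\hat B$. Duality gap $1/(8\hat\chi)$ halves the residual and costs $O(N\hat\chi\log N)$. After $O(\log(NR/\delta))$ halvings, the required conditions hold.

To remove the assumption, try $\hat\chi=2,4,8,\dots$. Run each attempt for its prescribed budget, discard it if it does not produce a square matrix without zero rows, and test its output. Every attempt with $\hat\chi>\chi$ succeeds with probability at least $3/4$, while the budgets double up to logarithmic factors. The expected cost is therefore within a constant factor of the budget of the first such attempt. ∎

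The output passes PDLP's termination test with tolerance $\delta$. Since the bound holds instance by instance, it also holds in expectation over any distribution, against the value of $\kappa$ achieved by any learned rule for choosing a rescaling.

### 4.3 Degenerate LPs

When the solution is not unique, there may be no single basis to identify. We instead repeat the construction, using the current reduced costs as the objective.

**Theorem 4 (Bounded optimal sets).** Suppose $Z^*$ is nonempty and bounded, and the data are at most $R$ in absolute value. Suppose some rescaling has $\kappa\le\hat\kappa$, and that its diagonal entries and its values of $\lambda$ and $r$ lie in $[1/R,R]$. Given $\hat\kappa$, $R$ and $\delta$, but not the rescaling, one can find $y$ with $\operatorname{dist}(y,Y^*)\le\delta$, with probability at least $3/4$, in
$$O(N\hat\kappa\,\Lambda^4\log\Lambda\,\log N)$$
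operations, where $\Lambda=\log(NR\hat\kappa/\delta)$.

*Proof sketch.* Replacing $c$ by $s(y_0)$ translates the dual by $y_0$. The error caused by curvature is then proportional to $\operatorname{dist}(y_0,Y^*)$, measured in the unknown rescaling. With $\varepsilon=1/(24\hat\kappa)$, one curved program reduces that distance by a factor $4$. The full proof is in Appendix C. ∎

In particular, Theorem 4 approximates the optimal value, and it solves LPs given in the inequality form $\max\{b^\top y:A^\top y\le c\}$. Here $r$ is the largest norm of an optimal pair, whereas the ball in [2] is determined by the smallest. The two benchmarks can thus differ on a large optimal face.

## 5 Conclusions and Future Research

For LPs with unique solutions, the sharpness guarantee obtained by perfectly tuning the diagonal preconditioner and primal weight can be matched without training, up to logarithmic factors and the ratio $\||A|\|/\|A\|$. The algorithm solves one curved program accurately at every scale, and that solution reveals both the optimal basis and a scaling for it.

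Several questions remain. We do not know whether the same bound can be reached with $\widetilde O(\kappa^*)$ parallel matrix-vector products, which is what a GPU implementation would need. For degenerate LPs, our high-accuracy guarantee covers the dual solution only. Our bounds are polynomial in $\log R$, which is small for polynomially bounded instances but can be as large as the input length. Finally, we have not analyzed rounding errors or tested the method experimentally.

## A Additional Related Work

**Tuning and preconditioning.** Beyond [15], recent work learns controls for PDHG by reinforcement learning [20] and proves computational hardness for other configuration problems [17]. Qu et al. [16] compute optimal two-sided matrix scalings by semidefinite programming. Xiong and Freund [22] improve PDHG with rescalings taken from the central path. Dadush et al. [4] give a scale-invariant interior-point method, whose dependence on conditioning is logarithmic but whose iterations solve linear systems.

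**Condition numbers.** The first inequality in (1) is a componentwise condition in the style of Skeel [19]. The residual in Theorem 2 is that of Oettli and Prager [14]. Edge lengths relative to reduced costs, as in the proof of Lemma 2, also underlie Xiong's bound [21].

**Algorithmic ingredients.** Algorithm 1 can be viewed as a discretization of best-response dynamics, whose duality gap decays exponentially in continuous time [7]. The drift and jump, and their implicit representation, come from accelerated coordinate descent [6, 12], which Allen-Zhu and Orecchia [3] applied to packing LPs. The stability of best responses over curved sets appears in [8]. Charging lazy row updates to the growth of row sums follows Young [23]. Packing and covering LPs now admit parallel algorithms with $\widetilde O(N/\varepsilon)$ work [5]. Regularized box-simplex games can be solved to high precision when the scale of each box variable is supplied [10].

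## B Implementation of Algorithm 1

Between jumps that affect them, $W_j,X_j,q_j,U_i,V_i$ are affine functions of $T$. We store their slopes and intercepts, so a drift changes only $T$. Computing the exact prices of the sampled column and performing its jump touch only that column and its incident rows.

To maintain the periods, store a snapshot $\hat H$ of each $H\in\{T,W_j,X_j,U_i,V_i\}$, and refresh it whenever $|\log(H/\hat H)|>\nu$. Refresh a snapshot $\hat q_j$ whenever $q_j$ doubles or $j$ is sampled. A priority queue records the value of $T$ at which each snapshot will expire under drift. Snapshots affected by a jump are checked and requeued directly.

Maintain approximate prices from the row snapshots. They are within a factor $e^{2\nu(k+1)}<2$ of the true prices. The resulting estimate $\hat\beta_j$ is thus within a factor $2$ of $\beta_j$, and $\tau_j=\min\{\hat q_j,\hat\beta_j/2\}$ satisfies step 1. A binary tree over the numbers $1/\tau_j$ provides $h$ and the sample.

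The table lists all costs after initialization, omitting a factor $O(\log N)$ for the data structures. The counts follow from Lemma 5, since each refresh of $H$ uses at least $\nu$ of the variation of $\log H$.

| Event | Cost | Expected count |
|---|---|---|
| Sample column $j$ | $1+{}$nonzeros in column $j$ | $O(\gamma^{-1}\log^2K)$ |
| Refresh $U_i$ or $V_i$ | $1+{}$nonzeros in row $i$ | $O(\gamma^{-1}\log K)$ |
| Refresh $W_j$ or $X_j$ | $1$ | $O(\gamma^{-1}\log K)$ |
| Refresh $q_j$ | $1$ | $O(\gamma^{-1}\log^2K)$ |
| Refresh $T$ | $n$ | $O(\gamma^{-1}\log K)$ |

Summing over rows and columns gives $O(N\gamma^{-1}\log^2K\log N)$.

## C Proof of Theorem 4

Start from $y_0=0$. In each round, form the curved program of Section 4.1 with costs $s_0=s(y_0)$, upper bound $R'=6NR^3$, relative tolerance $\varepsilon=1/(24\hat\kappa)$ and additive tolerance $\delta_1=e^{-C_3\Lambda}$, for a sufficiently large constant $C_3$. Then replace $y_0$ by $y_0+y^\circ$.

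We analyze a round in the coordinates of the unknown rescaling. The inequalities in Lemma 6 that relate $x$, $y$ and the value of $F$ are preserved by rescaling, apart from their additive terms. Write $\mathsf{err}$ for any quantity bounded by $\delta_1(NR\hat\kappa)^{O(1)}$, with an exponent independent of $C_3$.

Let $y^*$ be the projection of $y_0$ onto $Y^*$, and put $e=y^*-y_0$ and $s^*=s(y^*)$. Assume inductively that $\|e\|\le r$, which holds initially. This ensures that the unscaled entries of $s_0$ are at most $R'$ in absolute value. Write $x=x^\circ$. Since $\|b\|\le\lambda r$, Lemma 6(b) gives
$$\|Ax-b\|\le\varepsilon\lambda(\|x\|+r)+\mathsf{err}.\tag{11}$$

We have $s_0=s^*+A^\top e$. Hence $s_0^\top x^*=b^\top e$ for every $x^*\in X^*$, and $s_0^+\le s^*+|A|^\top|e|$. Lemma 6(a) and (11) yield
$$b^\top e+(1-\varepsilon)s^{*\top}x-\varepsilon\lambda\|e\|(2\|x\|+r)-\mathsf{err}\ \le\ F(x)\ \le\ b^\top e+\mathsf{err}.\tag{12}$$

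**The primal point is bounded.** By (12), $s^{*\top}x\le4\varepsilon\lambda r(\|x\|+r)+\mathsf{err}$. Therefore
$$c^\top x-\mathrm{OPT}=s^{*\top}x+y^{*\top}(Ax-b)\le5\varepsilon\lambda r(\|x\|+r)+\mathsf{err}.$$
Lemma 1 gives $\|x\|-r\le7\varepsilon\hat\kappa(\|x\|+r)+\mathsf{err}$, so $\|x\|\le2r$. In the original coordinates, this implies $x\le2R^2\le R'/3$.

**The dual distance contracts.** Lemma 6(c) now gives $s(y_0+y^\circ)\ge-\mathsf{err}$. Together with (12), it also gives
$$\mathrm{OPT}-b^\top(y_0+y^\circ)=b^\top e-b^\top y^\circ\le5\varepsilon\lambda r\|e\|+\mathsf{err}.$$
By Lemma 1,
$$\operatorname{dist}(y_0+y^\circ,Y^*)\le5\varepsilon\hat\kappa\|e\|+\mathsf{err}\le\tfrac14\|e\|+\mathsf{err}.$$
This preserves the inductive hypothesis, and the error in computing $y^\circ$ is absorbed in $\mathsf{err}$. After $O(\Lambda)$ rounds, the distance is at most $\delta$ in the original coordinates.

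Finally, run the solver $O(\log\Lambda)$ times in each round and take the coordinatewise median of its outputs. All rounds then succeed together with probability at least $3/4$. Each run costs $O(N\hat\kappa\Lambda^3\log N)$ by (10), which gives the stated bound. ∎
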